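\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\eps}{\varepsilon}

\title{On a model-free distributed event trigger attaining the minimal transmission rate of strongly connected networks with scalar sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies how many transmissions are needed to stabilize a large-scale system with zero-order holds. The sensors share a clock, but they have no model, receive no messages and see only their own noise-free measurements. We construct one triggering rule which gives global asymptotic stability, without Zeno behavior, for every locally Lipschitz loop that is input-to-state stable with respect to the sampling errors. Suppose also that the loop is $C^2$ with a Hurwitz linearization, and that the sensors are scalar and strongly connected through the linearized dynamics. Then the long-run total transmission rate is at most the worst-case rate that an omniscient central scheduler needs for the linearization. For linear networks of this kind, no scheme has a smaller worst-case rate. The same holds for generic strongly connected interconnections of vector subsystems. A variation with prescribed sensor budgets handles bounded disturbances in linear networks.
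\end{abstract}

\section{Introduction}
We consider a feedback loop whose sensors are spread over a large system and report to the controllers through a shared medium. Event-triggered sampling \cite{tabuada,wang} is meant to keep the load on this medium low. In the distributed case each sensor has to judge the need for a transmission from its own signal.

De Persis, Sailer and Wirth \cite{dsw} designed such local triggers for interconnections of input-to-state stable (ISS) systems from a small-gain condition. Their basic scheme is stabilizing provided that no Zeno behavior occurs. Their parsimonious scheme rests on the observation that the motion of one subsystem carries information about the size of the others, and that this information can be used to omit transmissions. The savings over periodic sampling are supported by simulations. How far parsimony can be taken is left open.

Much of the related work concerns stability and lower bounds on inter-event times. The schemes of \cite{mazotabuada,mazocao} use messages from the controller to the sensors. Those of \cite{tallapragada,dolk} use timers computed from a model, and the small-gain approach is developed further in \cite{liujiang}. The average transmission rate is nearly optimized in \cite{gleizer}, for a central scheduler which knows the model and the state and respects the deadlines of a reference trigger. For unknown plants there are adaptive sampling periods \cite{ilchmann}, data-driven triggers \cite{data} and event-triggered funnel controllers \cite{schaa}. These do not aim at the least possible rate.

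The purpose of this paper is to show that the least possible rate can be attained with local information and without a model. The benchmark is a scheduler which knows the linearized loop and its initial state and chooses all transmission times freely. We construct a rule which depends only on the number and dimensions of the sensors and on the required decay rate. It globally stabilizes every locally Lipschitz ISS loop. If the loop is $C^2$, its linearization decays faster than required, and its sensors are scalar and strongly connected, then the long-run total rate does not exceed the worst-case rate of the benchmark. Thus the sensors find out, without communicating, both how much traffic is needed and how to divide it. Generic strongly connected networks with vector sensors are covered as well. For scalar sensors without strong connectivity, the bound is the sum of the minimal rates of the components. We assume a common clock and exact measurements, and the rate bounds are asymptotic.

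The rule attaches candidate protocols to amplitude levels, and each sensor follows the protocol of the level that its own signal has reached. A protocol which suits the plant acts as a barrier that the signals cannot cross. An arithmetic arrangement of the barriers bounds the total traffic even though different sensors follow different protocols.

Several ingredients have earlier sources. Searching through a list of controllers goes back to \cite{martensson,fu}, and time-dependent error thresholds are used in \cite{seyboth}. Our arrangement of levels is a ruler sequence, related to the restart sequence of \cite{luby}. Lemma~\ref{l:budget} adapts ideas on control sets in projective space and universally regular controls \cite{ako,wirth}. Lemma~\ref{l:probe} is a counterpart, for transmission times, of the fact that time-varying decentralized feedback can make a system observable from one station \cite{anderson}.

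Section~\ref{s:prelim} introduces the systems and the assumptions. The minimal rate is defined in Section~\ref{s:trig}, and Section~\ref{s:prot} provides the protocols which serve as barriers. The rule and its analysis are in Section~\ref{s:main}, followed by examples in Section~\ref{s:ex}. Section~\ref{s:dist} treats persistent disturbances. Four lemmas are proved in the Appendix.

\medskip
\noindent{\bf Notation.} The Euclidean norm and its induced matrix norm are written $|\cdot|$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The letter $K$ stands for positive constants which may change from line to line. A maximum of norms over an empty index set is zero.

\section{Preliminaries}\label{s:prelim}
Consider a closed loop with $N$ sensor nodes,
\begin{equation}\label{e:sys}
\dot x=f(x,\hat y),\qquad y_i=C_ix\in\R^{m_i},\qquad i\in\mathcal N:=\{1,\dots,N\}.
\end{equation}
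Here $x\in\R^n$ collects the states of the subsystems and controllers, and $\hat y_i(t)$ is the value of $y_i$ at the last transmission of node $i$ in $[0,t]$. The interconnections of \cite{dsw} correspond to $y_i=x_i$. As there, transmissions are instantaneous and reliable, even when simultaneous, and all nodes transmit at $t=0$. With the error $e=\hat y-y$ we write \eqref{e:sys} as $\dot x=F(x,e)$.

\begin{assumption}\label{a:iss}
The map $F$ is locally Lipschitz. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for every bounded input $e$, the solutions of $\dot x=F(x,e)$ satisfy
\[
|x(t)|\le\beta(|x(0)|,t)+\gamma\big(\textstyle\sup_{[0,t]}|e|\big).
\]
\end{assumption}

For locally Lipschitz $F$ this follows from the small-gain hypotheses of \cite{dsw}, whose Theorem~6 provides an ISS-Lyapunov function. Throughout, a required decay rate $\lambda\ge0$ is fixed. The choice $\lambda=0$ asks for convergence only.

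\begin{assumption}\label{a:lin}
Near the origin $F(x,e)=Ax+\sum_jB_je_j+O(|x|^2+|e|^2)$, and $A+\lambda\Id$ is Hurwitz.
\end{assumption}

A \emph{schedule} assigns to each node a locally finite set of transmission times containing $0$. Its restriction to $[0,T)$ is a \emph{finite schedule of length $T$}. When finite schedules are concatenated, all nodes transmit at the start of each piece.

\subsection{The case of linear systems}
We denote by $\Sigma$ the linear network $\dot x=Ax+\sum_jB_je_j$, $y_j=C_jx$, where $A+\lambda\Id$ is always Hurwitz. Its perturbed version is
\begin{equation}\label{e:pert}
\dot x=Ax+\sum_jB_je_j+w,\qquad y_j=C_jx+v_j,\qquad e_j=\hat y_j-C_jx .
\end{equation}
Every held value is a past measurement. Hence Gronwall's inequality gives, for each $T$, a constant independent of the schedule such that
\begin{equation}\label{e:gron}
\sup_{[0,T]}|x|\le K\Big(|x(0)|+\sup_{[0,T]}(|w|+|v|)\Big).
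\end{equation}
A finite schedule has a transition matrix $M:x(0)\mapsto x(T)$ for $\Sigma$, which tends to $\Id$ uniformly as $T\to0$. Let $M_0(t)$ be the transition matrix when no node transmits in $(0,t)$. Then $\dot M_0(0)=A$. If node $j$ alone transmits at time $t$, the derivative of the transition matrix jumps by
\begin{equation}\label{e:jump}
B_jC_j(M_0(t)-\Id)=tB_jC_jA+O(t^2).
\end{equation}

Call a subspace \emph{invariant} if it is invariant under $A$ and all $B_jC_j$. Solutions of $\Sigma$ remain in such a subspace under every schedule. Let $U_i$ be the largest invariant subspace of $\ker C_i$. We use the condition
\begin{equation}\label{e:r1}
U_i\subset U_j\quad\text{or}\quad\im B_j\subset U_i,\qquad\text{for all } i,j\in\mathcal N.
\end{equation}
Loosely speaking, a node can observe whatever is observed by the nodes that influence it.

A \emph{component} $I$ is an equivalence class of nodes with the same subspace $U_i=:U_I$. The nodes \emph{upstream} of $I$ form the set $\up(I)=\{j:U_j\supsetneq U_I\}$. Let $W_I$ be the smallest invariant subspace containing $U_I$ and $\im B_j$ for all $j\in I$. Under \eqref{e:r1},
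\begin{equation}\label{e:drop}
W_I\subset U_j\subset\ker C_j\ \text{ for } j\in\up(I),\qquad
\im B_j\subset U_I\ \text{ for } j\notin I\cup\up(I).
\end{equation}
The matrices $A$ and $B_j,C_j$, $j\in I$, induce a linear network $\Sigma_I$ on $X_I=W_I/U_I$ with node set $I$. By \eqref{e:drop}, solutions of $\Sigma$ starting in $W_I$ project to solutions of $\Sigma_I$. Also by \eqref{e:drop}, the preimage in $W_I$ of an invariant subspace of $\Sigma_I$ is invariant for $\Sigma$. In particular, the subspaces $U_i$ of the network $\Sigma_I$ are all zero.

\begin{definition}
The network $\Sigma$ is \emph{regular} if \eqref{e:r1} holds and, for every component $I$, the Lie algebra $\mathfrak g_I$ generated on $X_I$ by $A$ and $B_jC_jA$, $j\in I$, satisfies $\mathfrak g_I\xi=X_I$ for all $\xi\in X_I\setminus\{0\}$.
\end{definition}

For scalar sensors this is no restriction.

\begin{lemma}\label{l:reg}
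(a) If all $m_i=1$, then $\Sigma$ is regular. It has a single component if, in addition, the graph with an edge $j\to i$ whenever $C_i(s\Id-A)^{-1}B_j\not\equiv0$ is strongly connected.

(b) Let $x=(x_1,\dots,x_N)$ and $y_i=x_i$, and fix a strongly connected graph on $\mathcal N$ with all self-loops. Let the $(i,j)$ blocks of $A$ and $B=(B_1,\dots,B_N)$ be free for edges $j\to i$ and zero otherwise. For Lebesgue almost all such pairs with $A+\lambda\Id$ Hurwitz, $\Sigma$ is regular and has a single component.
\end{lemma}

\section{Event-triggered control}\label{s:trig}
Let $S_i(t)$ be the number of transmissions of node $i$ in $[0,t)$, and let $S=\sum_iS_i$.

\begin{definition}
The \emph{minimal rate} of $\Sigma$ is
\[
R(\Sigma)=\sup_{x(0)}\ \inf\Big\{\limsup_{t\to\infty}\frac{S(t)}t\;:\;\text{schedules with } e^{\lambda t}x(t)\to0\Big\}.
\]
A vector of budgets $r\in\R^N_+$ is \emph{feasible} if every initial state admits a schedule with $e^{\lambda t}x(t)\to0$ and $\limsup_{t\to\infty}S_i(t)/t\le r_i$ for all $i$.
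\end{definition}

Fast periodic sampling shows that $R(\Sigma)<\infty$. The schedule in the definition may depend on the model and on $x(0)$ in any way. So $R(\Sigma)$ bounds from below the worst-case rate of every scheme achieving $e^{\lambda t}x(t)\to0$, whether periodic, event-triggered or self-triggered, and whether local or central.

Our rule is assembled from a countable family of simple local schemes.

\begin{definition}
A \emph{protocol} $P$ has an integer period $T$ and finitely many rational decision times in $[0,T)$, repeated periodically. All nodes transmit at the multiples of $T$. At any other decision time, node $i$ transmits or not according to a fixed table. The argument of the table is the vector of signs of finitely many fixed rational linear forms in the values of $y_i$ at earlier decision times of the same period. Zero counts as positive.
\end{definition}

Let $c_i(P)$ be the largest number of transmissions of node $i$ in one period, over all signals $y_i$, divided by $T$. The \emph{cost} of $P$ is $c(P)=\sum_ic_i(P)$. It does not depend on any plant. A node which records its signal can evaluate a protocol at any time, whether or not it has followed that protocol before.

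\section{Protocols for large-scale systems}\label{s:prot}
In this section we show that each regular network admits protocols of nearly minimal cost. Only their existence will be used. The proofs of Lemmas~\ref{l:reg}--\ref{l:prot} are given in the Appendix.

An omniscient scheduler may divide its transmissions among the nodes according to the state. Within a component this does not lower the worst-case rate.

\begin{lemma}\label{l:budget}
Let $I$ be a component of a regular network and $\eps>0$. Then $\Sigma_I$ has feasible budgets with $\sum_{i\in I}r_i\le R(\Sigma_I)+\eps$.
\end{lemma}

Next, the transmission times can be used to reveal the state.

\begin{lemma}\label{l:probe}
Every network $\Sigma$ has a \emph{probe}. This is a finite schedule of length $1$ with rational times, together with finitely many rational instants in $[0,1)$, such that for each $i$ the vector $Y_i$ of the values of $y_i$ at these instants is zero if and only if $x(0)\in U_i$.
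\end{lemma}

After a probe, nodes with $U_i=0$ know the state up to perturbations. They may still choose different schedules near the boundary of a decision region. The proof of the next lemma places these boundaries so that this happens only a few times per period.

\begin{lemma}\label{l:prot}
Suppose that all $U_i$ are zero, $r$ is feasible and $\eps>0$. There is a protocol $P$ with period $T\ge1/\eps$ and $c_i(P)\le r_i+\eps$ under which all solutions of \eqref{e:pert} satisfy
\begin{equation}\label{e:contr}
|x(T)|\le\tfrac12e^{-\lambda T}|x(0)|+K\sup_{[0,T]}(|w|+|v|).
\end{equation}
\end{lemma}

We now turn these facts into gain estimates. For a given $\nu\ge0$ write $\|u\|_t=\sup_{0\le t'\le t}e^{\nu t'}|u(t')|$.

\begin{lemma}\label{l:gain}
Let $\Sigma$ be regular, let $(r_i)_{i\in I}$ be feasible for $\Sigma_I$ for each component $I$, and let $\eps>0$. There are protocols $P_I$ and $P_0$ with
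\[
c_i(P_I)\le r_i+\eps\ \ (i\in I),\qquad c_i(P_I)\le\eps\ \ (i\notin I),\qquad c(P_0)\le\eps,
\]
and constants $K,\mu>0$, such that the following holds for \eqref{e:pert}, for all $\nu\in[0,\lambda+\mu]$ and all $i\in I$.

(a) If the nodes of $I$ follow $P_I$, then
\[
\|y_i\|_t+\|e_i\|_t\le K\Big(|x(0)|+\|w\|_t+\|v\|_t+\max_{j\in\up(I)}\|e_j\|_t\Big).
\]

(b) If the nodes of $I\cup\up(I)$ follow $P_0$, then for all $j\in I\cup\up(I)$
\[
\|y_j\|_t\le K\big(|x(0)|+\|w\|_t+\|v\|_t+\|y_i\|_t\big).
\]
In both cases the errors of the remaining nodes may be arbitrary inputs.
\end{lemma}

\begin{proof}
Work modulo $U_I$. By \eqref{e:drop} the errors of the nodes outside $I\cup\up(I)$ drop out.

(a) Apply Lemma~\ref{l:prot} to $\Sigma_I$, and let the nodes outside $I$ transmit only at multiples of the period. This defines $P_I$. Split the state as $\xi+\eta$, with $\xi\in X_I$ and $\eta$ in a fixed complement of $X_I$ in $\R^n/U_I$. The space $X_I$ is $A$-invariant and contains $\im B_j$ for $j\in I$. Hence $\eta$ obeys a linear system whose eigenvalues are among those of $A$ and whose inputs are $w$ and the upstream errors. For small $\mu$ this bounds $\|\eta\|_t$ by the right-hand side in (a).

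The part $\xi$ solves the perturbed version of $\Sigma_I$, with perturbations linear in $\eta$, $w$, $v$ and the upstream errors. Take $\mu$ so small that $e^{\mu T}<2$. Iterating \eqref{e:contr}, and using \eqref{e:gron} within each period, bounds $\|\xi\|_t$ in the same way. This bounds $y_i$, and also $e_i$, since held values are at most one period old.

(b) Let $P_0$ perform the probe of $\Sigma$ at the start of a long period and be silent otherwise. By Lemma~\ref{l:probe} and \eqref{e:gron}, the state modulo $U_I$ at the start of a period is at most $K\sup(|y_i|+|w|+|v|)$, with the supremum taken over that period. By \eqref{e:gron}, this state and the perturbations bound $y_j$ during the following period. In the first period \eqref{e:gron} applies directly. The weight changes by at most a fixed factor over two periods, which gives (b).
\end{proof}

\section{Main results}\label{s:main}
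We first define the rule. Fix an enumeration $Q_1,Q_2,\dots$ of all protocols and put $b=4N+1$. Time is divided into stages $[t_k,t_{k+1})$, $k\ge1$, with $t_1=0$.

In stage $k$, sort $Q_1,\dots,Q_k$ by nondecreasing cost, breaking ties by index. The position of a protocol in this order is its \emph{rank}. An integer $q\in\{1,\dots,b^k-1\}$ has rank $\rho$ if it is divisible by $b^{\rho-1}$ but not by $b^\rho$. We then say that \emph{level $q$ carries} the protocol of rank $\rho$. Let $T_k$ be $k$ times the product of the periods of $Q_1,\dots,Q_k$, and put
\[
E_k=2e^{(\lambda+1)T_k},\qquad G_k=kE_k,\qquad H_k=G_k^{\,b^k+1}.
\]
During stage $k$ we use the scale and the threshold
\[
s(t)=s_ke^{-(\lambda+1/k)(t-t_k)},\qquad\delta(t)=H_ks(t),
\]
where $s_1=H_1^{-2}$ and $s_{k+1}=(k+1)\delta(t_{k+1}^-)$. The stage length $L_k=t_{k+1}-t_k$ is the least multiple of $T_k$ for which
\begin{equation}\label{e:len}
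H_{k+1}^2s_{k+1}e^{\lambda t_{k+1}}\le\frac1{k+1},\qquad e^{-L_k/k}\le s_k,\qquad L_k\ge k\sum_{j\le k+1}b^jT_j .
\end{equation}
It exists because $s_{k+1}e^{\lambda t_{k+1}}=(k+1)H_ks_ke^{\lambda t_k}e^{-L_k/k}$. Consequently, in stage $k$,
\begin{equation}\label{e:small}
e^{\lambda t}\delta(t)\le1/k,\qquad\delta(t)^2\le s(t)/k .
\end{equation}
Node $i$ keeps track of its amplitude and its level,
\[
a_i(t)=\max\Big\{1,\max_{t_k\le t'\le t}\frac{|y_i(t')|}{s(t')}\Big\},\qquad q_i(t)=\lfloor\log_{G_k}a_i(t)\rfloor .
\]

\begin{definition}\label{d:rule}
Under the \emph{universal rule}, node $i$ transmits at a time $t$ of stage $k$ if and only if one of the following holds:
\begin{description}
\item[(T1)] $t-t_k$ is a multiple of $T_k$;
\item[(T2)] $1\le q_i(t)<b^k$, and the protocol carried by level $q_i(t)$, started at $t_k$ and evaluated on the recorded signal $y_i$, prescribes a transmission at $t$;
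\item[(T3)] $|e_i(t^-)|\ge\delta(t)$.
\end{description}
\end{definition}

The rule depends only on $N$, the $m_i$ and $\lambda$. Node $i$ uses its index, the clock and $y_i$.

\begin{theorem}\label{t:stab}
Let Assumption~\ref{a:iss} hold. Under the universal rule every solution of \eqref{e:sys} exists for all $t\ge0$, no Zeno behavior occurs, and the origin is globally asymptotically stable for solutions started at $t=0$.
\end{theorem}

\begin{proof}
By (T1) and (T3), $|e_i|\le\delta\le1/k$ in stage $k$. Thus $x$ and $\dot x$ are bounded as long as the solution exists. In each stage only finitely many times can satisfy (T1) or (T2). As $\delta$ has a positive lower bound in the stage, the events (T3) of a node are separated by a fixed positive time. So there is no Zeno behavior, and the solution is global. For $t\ge t_k$,
\[
|x(t)|\le\beta(|x(t_k)|,t-t_k)+\gamma(\sqrt N/k),
\]
which gives $x(t)\to0$. Given $\eps>0$, choose $k$ with $\gamma(\sqrt N/k)<\eps/2$. Since $F(0,0)=0$ and $F$ is locally Lipschitz, Gronwall's inequality gives $|x|\le K|x(0)|$ on $[0,t_k]$ for small $x(0)$, whatever the schedule. Hence $|x(t)|<\eps$ for all $t$ if $x(0)$ is small enough.
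\end{proof}

The next theorem is the central result.

\begin{theorem}\label{t:rate}
Let Assumptions~\ref{a:iss} and~\ref{a:lin} hold, and let the linearization $\Sigma$ be regular, as is always the case for scalar sensors. Under the universal rule every solution of \eqref{e:sys} satisfies $e^{\lambda t}x(t)\to0$ and
\[
\limsup_{t\to\infty}\frac{S(t)}t\le\sum_IR(\Sigma_I),
\]
where the sum runs over the components.
\end{theorem}

\begin{proof}
Fix a solution and $\eps>0$. Take budgets from Lemma~\ref{l:budget}, and then $P_I$, $P_0$ and $\mu$ from Lemma~\ref{l:gain}. Decrease $\mu$ so that $A+(\lambda+\mu)\Id$ is Hurwitz. We consider large $k$ only. In particular, $k\ge2/\mu$, and the protocols $P_I$ and $P_0$ are among $Q_1,\dots,Q_k$. Let $\rho_I$ and $\rho_0$ be their ranks. Constants below do not depend on $k$.

\smallskip
\emph{Step 1: the nonlinear terms are negligible.} By Theorem~\ref{t:stab} and \eqref{e:small}, $x$ and $e$ tend to zero. Let $V$ be the square root of a strict quadratic Lyapunov function for $A+(\lambda+\mu)\Id$. At late times $\dot V\le-(\lambda+\mu)V+K|e|$ almost everywhere. Thus in stage $k$
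\[
|x(t)|\le K\big(e^{-(\lambda+\mu)(t-t_k)}|x(t_k)|+\delta(t)\big).
\]
The second inequality of \eqref{e:len} gives $e^{-(\lambda+\mu)L_k}\le\delta(t_{k+1}^-)$. Since $|x(t_k)|\le1$, it follows that $|x(t_{k+1})|\le2Ks_{k+1}/(k+1)$. So for all large $k$ we have $|x(t_k)|\le s_k$, and then $|x|\le K\delta$ in stage $k$. By \eqref{e:small}, $e^{\lambda t}x(t)\to0$. Moreover, $x$ solves \eqref{e:pert} with $v=0$ and $|w|\le K\delta^2\le s$.

\smallskip
\emph{Step 2: barriers.} We claim that at every time $t$ of stage $k$:
\begin{description}
\item[(B1)] if level $q$ carries $P_I$ and some node of $I$ has level greater than $q$, then some node of $\up(I)$ has level at least $q$;
\item[(B2)] if level $q$ carries $P_0$ and some node of $I\cup\up(I)$ has level greater than $q$, then every node of $I$ has level at least $q$.
\end{description}
By (T1), held values are at most $T_k$ old. Therefore
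\begin{equation}\label{e:err}
|e_j|\le E_ka_js,
\end{equation}
and (T3) causes no additional transmissions at a node whose level is below $b^k$.

Let level $q$ carry $P$, and consider a node $j$ whose level has not yet exceeded $q$. Let $\tilde y_j$ be the value it would hold had it followed $P$ since $t_k$ on the same signal $y_j$. While at level $q$, the node transmits exactly as $P$ prescribes. So either $\hat y_j=\tilde y_j$, or both are samples taken at levels below $q$, at most $T_k$ earlier. In either case
\[
|\hat y_j-\tilde y_j|\le E_kG_k^{\,q}s .
\]
By adding $B_j(\hat y_j-\tilde y_j)$ to $w$, we may therefore regard any set of such nodes as having followed $P$ since $t_k$. The new disturbance is at most $KE_kG_k^{\,q}s$.

Suppose that (B1) fails at $t$. Let $t'\le t$ be the first time at which a node of $I$ has amplitude at least $G_k^{\,q+1}$. Apply Lemma~\ref{l:gain}(a) up to $t'$, with initial time $t_k$ and $\nu=\lambda+1/k$. Amplitudes are nondecreasing, so by \eqref{e:err} the upstream errors are at most $E_kG_k^{\,q}s$ on this interval. Using Step~1 and dividing by $s_k$, we get
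\[
G_k^{\,q+1}\le KE_kG_k^{\,q}.
\]
This is false for large $k$, because $G_k=kE_k$.

If (B2) fails at $t$, some $i\in I$ has $a_i(t)<G_k^{\,q}$. Let $t'\le t$ be the first time at which a node of $I\cup\up(I)$ has amplitude at least $G_k^{\,q+1}$. Lemma~\ref{l:gain}(b) gives the same contradiction.

\smallskip
\emph{Step 3: counting the occupied levels.} Fix a time in stage $k$ and an integer $\rho$ with $\rho_0\le\rho\le k$. Put $\Delta=2b^{\rho-1}$, so that $N\Delta<b^\rho/2$. Every rank up to $\rho$ occurs among any $\Delta$ consecutive levels in $\{1,\dots,b^k-1\}$. We first show:
\begin{quote}
$(*)$ If a node of $I$ has level at least $q$, where $b^\rho\le q\le b^k$, then some component $J\subset I\cup\up(I)$ with $\rho_J>\rho$ contains a node of level at least $q-N\Delta$.
\end{quote}
If $\rho_I>\rho$, take $J=I$. Otherwise a level in $[q-\Delta,q-1]$ carries $P_I$, and by (B1) an upstream node has level at least $q-\Delta$. Repeat the argument with the component of that node. All levels used in the first $N$ repetitions are positive. Since each repetition moves strictly upstream and there are at most $N$ components, the process stops at a component as in $(*)$.

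Take $\rho=k$ and $q=b^k$. As no rank exceeds $k$, $(*)$ shows that all levels stay below $b^k$. Thus only (T1) and (T2) cause transmissions in stage $k$.

Now let $\rho<k$, and let $q$ be a level of rank greater than $\rho$ which is occupied by a node of $I$. Then $q$ is a multiple of $b^\rho$ with $b^\rho\le q\le b^k-b^\rho$. Choose $J$ by $(*)$, and let $q_J$ be the highest level of a node of $J$. Some level in $[q+1,q+\Delta]$ carries $P_0$, so (B2) gives $q_J\le q+\Delta$. Altogether
\[
|q_J-q|\le N\Delta<b^\rho/2 .
\]
Hence $q$ is the multiple of $b^\rho$ nearest to $q_J$, and the assignment $q\mapsto J$ is injective. For $\rho_0\le\rho<k$ we have proved
\begin{equation}\label{e:major}
\#\{\text{occupied levels of rank}>\rho\}\le\#\{J:\rho_J>\rho\}.
\end{equation}

Let $\kappa_1\le\dots\le\kappa_k$ be the costs in order of rank. Each of them satisfies
\[
\kappa_{\rho'}\le\kappa_{\rho_0}+\sum_{\rho_0\le\rho<\rho'}(\kappa_{\rho+1}-\kappa_\rho).
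\]
Sum this over the at most $N$ occupied positive levels and use \eqref{e:major}. The protocols carried by these levels have total cost at most
\[
N\kappa_{\rho_0}+\sum_J\kappa_{\rho_J}=Nc(P_0)+\sum_Jc(P_J)\le\sum_JR(\Sigma_J)+(N^2+2N)\eps .
\]

\smallskip
\emph{Step 4: the rate.} Put $\bar R=\sum_JR(\Sigma_J)+(N^2+3N)\eps$. The nodes at a common positive level together transmit at no more than the cost of its protocol. A node at level $0$ transmits at the rate $1/T_k\le\eps$. All periods divide $T_k$. Hence an interval of length $l$ on which all levels are constant contains at most $\bar R(l+2T_k)$ transmissions.

Levels are nondecreasing within a stage, so stage $k$ consists of at most $Nb^k$ such intervals. The early stages contain finitely many transmissions. For $t$ in stage $k$ we obtain
\[
S(t)\le K+\bar Rt+2N\bar R\sum_{j\le k}b^jT_j .
\]
By the last inequality of \eqref{e:len}, the sum is at most $L_{k-1}/(k-1)\le t/(k-1)$. Thus $\limsup S(t)/t\le\bar R$, and $\eps$ was arbitrary.
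\end{proof}

It remains to compare this bound with other schemes.

\begin{corollary}\label{c:opt}
Let the assumptions of Theorem~\ref{t:rate} hold. Let $R_u$ be the supremum of $\limsup_{t\to\infty}S(t)/t$ over all initial states under the universal rule.
\begin{description}
\item[(i)] If $\Sigma$ has a single component, as in the strongly connected cases of Lemma~\ref{l:reg}, then $R_u\le R(\Sigma)$. If moreover \eqref{e:sys} is linear, then $R_u=R(\Sigma)$.
\item[(ii)] Let $\Sigma$ have a single component. Suppose that some scheme for the nonlinear loop \eqref{e:sys} achieves $|x(t)|\le Ke^{-\lambda't}|x(0)|$ and $S(t)\le R't+K$ for all small $x(0)$, with $\lambda'>\lambda$. Then $R_u\le R'$.
\item[(iii)] For any number of components, $R_u\le\sum_ir_i$ for every $r$ which is feasible for $\Sigma$.
\end{description}
\end{corollary}

\begin{proof}
Solutions of $\Sigma$ in $W_I$ project to solutions of $\Sigma_I$. Hence $R(\Sigma_I)\le R(\Sigma)$, and $R(\Sigma_I)\le\sum_{i\in I}r_i$ for feasible $r$. This gives (iii) and the inequality in (i). In the linear case $R_u\ge R(\Sigma)$ by definition.

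For (ii), let $T$ be so large that $Ke^{-\lambda'T}\le\frac14e^{-\lambda T}$. For a unit vector $x$, apply to $\Sigma$ the schedule which the scheme generates on $[0,T)$ from $\eps x$. By \eqref{e:gron} the linear and nonlinear solutions from $\eps x$ differ by $O(\eps^2)$. So for small $\eps$ this schedule satisfies $|Mx|\le\frac12e^{-\lambda T}$. Concatenation gives $R(\Sigma)\le R'+K/T$. Let $T\to\infty$ and use (i).
\end{proof}

\begin{remark}
These results identify what local information can achieve in the limit. The stages are extremely long, and nothing is claimed about the traffic on a given finite horizon. The inter-event times need not have a uniform positive lower bound, and $\lambda$ is an asymptotic decay rate, with no overshoot bound proportional to $|x(0)|$.
\end{remark}

\section{Two examples}\label{s:ex}
In both examples $\lambda=0$.

\begin{example}
Consider two scalar sensors $y_i=x_i$ and
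\[
\dot x_1=2x_1-3u,\qquad\dot x_2=-x_2+u,\qquad u=\hat x_1+\hat x_2 .
\]
The network is strongly connected, and $A$ has the eigenvalues $(-1\pm\mathrm i\sqrt{11})/2$. A direct calculation gives
\[
\det M_0(\tau)=e^\tau\big(e^\tau+\tfrac32e^{-2\tau}-\tfrac32\big)\ge\tfrac32(3^{1/3}-1)e^\tau>e^{\tau-1/2}.
\]
So any fixed sequence of joint transmission times, periodic or not, which drives all initial states to zero needs at least two transmissions per node and unit of time.

Nevertheless $R(\Sigma)=0$. Under fast periodic sampling the state spirals into the origin. After a bounded number of samples it crosses the line $x_1=-3x_2$ with at most a quarter of its initial norm. If both nodes transmit at that moment and then fall silent, $x_1$ stays constant and the norm at most doubles, however long they wait. Repeating this with long waits gives arbitrarily small rates.

By Corollary~\ref{c:opt}, the universal rule achieves $S(t)/t\to0$. It does so for every loop which satisfies Assumptions~\ref{a:iss} and~\ref{a:lin} with this linearization.
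\end{example}

\begin{example}
The minimal rate can be positive. Let one sensor measure $x\in\mathbb C\cong\R^2$, and let $\dot x=x+(-2+\mathrm i)\hat x$. The network is regular, since $A=-1+\mathrm i$ and $(-2+\mathrm i)A$ span $\mathbb C$ over $\R$. With $p=1-e^{-\tau}$,
\[
|M_0(\tau)|^2=e^{2\tau}(1-4p+5p^2)\ge e^{2\tau}/5,
\]
with equality at $\tau=\ln(5/3)$. Hence $|x(t)|\ge e^t5^{-S(t)/2}|x(0)|$ and $R(\Sigma)\ge2/\ln5$. For large $m$, take $m$ gaps of length $\ln(5/3)$ and one long gap, with total length $\frac m2\ln5-1$. This cycle multiplies $|x|$ by at most $\sqrt2/e$. Thus $R_u=R(\Sigma)=2/\ln5$, whereas periodic sampling needs a rate above $2/\ln4$.
\end{example}

\section{On persistent disturbances}\label{s:dist}
The threshold of the universal rule tends to zero, so its rate bound does not extend to persistent perturbations. For linear networks, a simpler arrangement of barriers tolerates perturbations of unknown size when the budgets are prescribed.

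Let $\lambda=0$ and let $r_i>0$ be given. List the protocols with $c_i(P)\le r_i$ for all $i$, each of them infinitely often. Node $i$ is at level $q\ge1$ while
\[
q!\le\max\big\{1,\textstyle\sup_{[0,t]}|y_i|\big\}<(q+1)!\,,
\]
and it then follows the $q$th protocol of the list, started at time $0$.

\begin{theorem}\label{t:dist}
Let $\Sigma$ be regular with $A$ Hurwitz, and let some $r'$ with $r_i'<r_i$ for all $i$ be feasible. Under this rule, every solution of \eqref{e:pert} with bounded measurable $w$ and $v$ is bounded. Along each such solution the inter-event times have a positive lower bound, and $\limsup_{t\to\infty}S_i(t)/t\le r_i$ for all $i$.
\end{theorem}

\begin{proof}
By projection, $(r_i')_{i\in I}$ is feasible for $\Sigma_I$. Apply Lemma~\ref{l:gain} with $\eps=\min_i(r_i-r_i')$. Letting each node follow the protocol $P_I$ of its own component defines a protocol $P$ in the list, whose period is the product of the periods. Use Lemma~\ref{l:gain}(a) with $\nu=0$, by induction from the upstream components downwards. Under $P$, the error $e$ and hence the state $x$ are bounded by $KD$, where $D=|x(0)|+\sup|w|+\sup|v|$.

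Let $P$ be the $q$th entry of the list. As long as no level exceeds $q$, the held values differ from those prescribed by $P$ by at most $2\,q!$, as in Step~2 above. During that time
\[
|C_i||x|+\sup|v|\le K(D+q!),
\]
with $K$ independent of $q$. Choose an occurrence $q$ of $P$ for which the right-hand side is less than $(q+1)!$. By continuity of $x$, no level ever exceeds $q$, and $x$ is bounded. The levels are eventually constant, which gives the rates. All transmissions occur at decision times of the first $q$ protocols, and these lie on a common grid.
\end{proof}

\section{Conclusion}
We constructed one local triggering rule which stabilizes every locally Lipschitz ISS loop, using exact measurements and a common clock. For strongly connected linear networks with scalar sensors, and generically with vector subsystems, its worst-case long-run transmission rate equals that of an omniscient central scheduler. The upper bound carries over to $C^2$ ISS loops with such a linearization. For networks with several components we matched every scheduler with fixed per-node budgets. Whether local rules can also match $R(\Sigma)$ there remains open. So do the cases of non-regular vector sensors and of unsynchronized clocks.

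\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{l:reg}}
(a) We have $B_jC_jU_i\subset U_i$, and $C_j$ is a row vector. So either $B_j\in U_i$, or $C_jU_i=0$ and hence $U_i\subset U_j$. This is \eqref{e:r1}. An edge $j\to i$ excludes $B_j\in U_i$. Strong connectivity therefore forces all $U_i$ to be equal.

Let $X_I\ne0$. A nonzero invariant subspace of $\Sigma_I$ lies in no $\ker C_j$, $j\in I$, so it contains every $B_j$, $j\in I$. By minimality of $W_I$ it equals $X_I$. Since $A$ is invertible, every $\mathfrak g_I$-invariant subspace is invariant. Thus the connected matrix Lie group $\mathcal G$ with Lie algebra $\mathfrak g_I$ acts irreducibly on $X_I$.

Some $B_j$, $j\in I$, is nonzero in $X_I$, so $\mathfrak g_I$ contains a rank-one matrix $B_jC_jA=uz^\top$. It also contains $guz^\top g^{-1}$ for all $g\in\mathcal G$. If $p^\top\mathfrak g_I\xi=0$ with $p,\xi\ne0$, then
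\[
(p^\top gu)(z^\top g^{-1}\xi)=0\qquad\text{for all } g\in\mathcal G.
\]
Both factors are analytic on the connected manifold $\mathcal G$, so one of them vanishes identically. This contradicts irreducibility.

(b) The diagonal entries of $A$ are free, and the graph of its free scalar entries is strongly connected. By the structural controllability theorem \cite{lin}, almost every matrix with such a pattern is controllable and observable from each single coordinate. Then all $U_i$ are zero, and no left or right eigenvector has a zero entry. For almost all $A$, the eigenvalue differences $\lambda_k-\lambda_l$, $k\ne l$, are also nonzero and pairwise distinct. Indeed, this is the nonvanishing of a polynomial in $A$, and it holds for $\operatorname{diag}(2,4,\dots,2^n)$.

Fix such an $A$. Each entry of $B_1C_1A$ in an eigenbasis of $A$ is a nonzero linear function of the free entries of $B_1$. So all these entries are nonzero for almost all $B_1$. The complexification of the Lie algebra generated by $A$ and $B_1C_1A$ is invariant under $[A,\cdot]$. It therefore contains all off-diagonal matrix units of that basis. Hence the real algebra contains $\mathfrak{sl}_n(\R)$ and $A\ne0$, and it maps every nonzero vector onto $\R^n$. In particular $X_{\mathcal N}=\R^n$, and $\Sigma$ is regular.\qed

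\subsection{Proof of Lemma~\ref{l:budget}}
We work in $\Sigma_I$ and may assume $X_I\ne0$.

\emph{A schedule which can be varied in every direction.} Describe a finite schedule $\sigma$ by its successive sets of transmitting nodes and the vector $\tau$ of its positive gaps, including the last one. Its transition matrix $M$ is analytic in $\tau$. We consider only schedules with invertible $M$, and put
\[
\mathfrak h(\sigma)=\operatorname{span}_l\{M^{-1}\partial M/\partial\tau_l\}.
\]
For $\sigma$ followed by $\sigma'$, the product rule gives
\[
\mathfrak h(\sigma\sigma')=\mathfrak h(\sigma)+M^{-1}\mathfrak h(\sigma')M .
\]
Choose $\sigma_*$, with matrix $M_*$, so that $\mathfrak h:=\mathfrak h(\sigma_*)$ has maximal dimension. Applied to $\sigma_*\sigma$, the formula gives $\mathfrak h(\sigma)\subset M_*\mathfrak hM_*^{-1}$ for every $\sigma$. Taking $\sigma=\sigma_*$ shows that the right-hand side is $\mathfrak h$. Applied to $\sigma\sigma_*$, the formula now gives $M^{-1}\mathfrak hM=\mathfrak h$ for every $\sigma$. Differentiating this relation with respect to the gaps at $\sigma_*$ shows that $\mathfrak h$ is a Lie algebra.

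For small $t$, $\mathfrak h$ contains $M_0(t)^{-1}\dot M_0(t)$, and hence $A$. Append a transmission of node $j$ at time $t$, differentiate with respect to the last gap, and let that gap tend to zero. It follows that $\mathfrak h$ contains $M_0(t)^{-1}$ times the jump \eqref{e:jump}, and hence $B_jC_jA$. So $\mathfrak h\supset\mathfrak g_I$.

By regularity, $\tau\mapsto M(\tau)x$ is a submersion at $\sigma_*$ for every $x\ne0$. By compactness of the unit sphere, there is $\theta>0$ such that every point within $2\theta|x|$ of $M_*x$ equals $M(\tau)x$ for some $\tau$ in a fixed compact set of positive gaps. We call such a transition a \emph{move}.

\emph{A line reachable from every state.} Choose an invertible real $M'$ with $|M'-M_*|\le\theta$ whose eigenvalues of largest modulus are either one simple real eigenvalue, or one simple conjugate pair with argument not in $\pi\mathbb Q$. Such matrices are dense. Let $x_*\ne0$ lie in the corresponding real line or plane.

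One move takes $x\ne0$ to any point within $\theta|x|$ of $M'x$. Choose such a point in the interior of that ball with a nonzero dominant component. Further moves can follow its orbit under $M'$, whose direction comes arbitrarily close to the line $\R x_*$. A last move lands on that line. All states near $x$ can reach the same first point. By compactness, every state can therefore be steered to $\R x_*$ in time at most $K$, with at most $K$ transmissions, while its norm grows by a factor at most $K$.

\emph{A cycle.} From $x_*$ there is a schedule with $e^{\lambda t}x(t)\to0$ and total rate less than $R(\Sigma_I)+\eps$. Follow it for a long time, and then steer back to $\R x_*$. We obtain a finite schedule of some length $T$, with at most $(R(\Sigma_I)+\eps)T$ transmissions, which maps $x_*$ to $\alpha x_*$ with $|\alpha|<e^{-\lambda T}$. Let $r_iT$ be its number of transmissions of node $i$. From any initial state, steer to $\R x_*$ and repeat this cycle. Hence $r$ is feasible.\qed

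\subsection{Proof of Lemma~\ref{l:probe}}
If $x(0)\in U_i$, then $y_i\equiv0$ under every schedule. Conversely, let $U^\theta$ be the subspace of initial states for which $y_i=0$ on $[0,\theta]$ under every schedule. It increases as $\theta$ decreases, so it equals a fixed subspace $U$ for $0<\theta\le2\theta_0$.

If $x(0)\in U$ and $t\le\theta_0$, then $x(t)\in U^{\theta_0}=U$, since any schedule may be appended at time $t$. The one-sided derivatives of $x$ therefore lie in $U$. From $\dot M_0(0)=A$ and \eqref{e:jump} we get $AU\subset U$ and $B_jC_jAU\subset U$. As $AU=U$, the subspace $U$ is invariant, and $U=U_i$. So every state outside $U_i$ produces a nonzero value of $y_i$ under some arbitrarily short finite schedule. By continuity, all times involved can be taken rational.

We build the probe from pieces of length less than $1/(nN+1)$, short enough to have invertible transition matrices. These matrices map $U_i$ onto itself. Suppose that, for some $i$, a state outside $U_i$ gives only zero values at the instants chosen so far. Its image under the pieces chosen so far is still outside $U_i$, so we can append a piece and an instant which detect it. This lowers the dimension of the kernel of $x(0)\mapsto Y_i$. After at most $nN$ steps this kernel is $U_i$ for every $i$. Extend the schedule to length $1$ without further transmissions.\qed

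\subsection{Proof of Lemma~\ref{l:prot}}
Let $n$ be the state dimension. The case $n=0$ is trivial.

\emph{Finitely many schedules.} We begin with a compactness argument familiar from switched systems \cite{sunge}. For each unit vector $x$, feasibility gives a finite schedule of some length $T_x$, with at most $(r_i+\eps/2)T_x$ transmissions of node $i$ and $|Mx|<\frac12e^{-\lambda T_x}$. Finitely many of these serve all unit vectors. By concatenation, every initial state has a schedule with
\[
e^{\lambda t}|x(t)|\le Ke^{-t/K}|x(0)|,\qquad S_i(t)\le(r_i+\eps/2)t+K .
\]
Now put the probe in front, and fix a large integer $h\ge1/\eps$. Every $x\ne0$ has a schedule of length $h$ which starts with the probe, has at most $(r_i+\eps)h$ transmissions of node $i$, and satisfies
\begin{equation}\label{e:half}
|Mx|<\tfrac12e^{-\lambda h}|x| .
\end{equation}
By continuity and compactness, a finite set $\mathcal S$ of such schedules with rational times suffices. By Lebesgue's covering lemma there is $\theta>0$ such that, on each subset of the unit sphere of diameter at most $\theta$, one member of $\mathcal S$ satisfies \eqref{e:half}.

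Let $\mathcal M$ be the finite set of transition matrices obtained when each node takes its times from some member of $\mathcal S$, not necessarily the same one. Put
\[
D=\max\Big\{1,\,2e^{\lambda h}\max_{M\in\mathcal M}|M|\Big\}.
\]
Choose $m$ with $D^n2^{-m}<\frac12$, and let $T=mh$.

\emph{Decision regions.} We define finite sets $\mathcal H_l$ of linear forms and finite families $\mathcal F_l$ of subspaces, starting from $\mathcal F_1=\{\R^n\}$. For $l=1,\dots,m$, choose $\mathcal H_l$ so that
\begin{description}
\item[(H1)] any two unit vectors at distance at least $\theta$ give strictly opposite signs to some $\ell\in\mathcal H_l$;
\item[(H2)] no $\ell\in\mathcal H_l$ vanishes identically on a nonzero member of $\mathcal F_l$.
\end{description}
This is possible: forms satisfying (H2) are dense, distinct unit vectors are strictly separated by a nonempty open set of forms, and the pairs in (H1) form a compact set. Then put
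\[
\mathcal F_{l+1}=\{MV,\ M(V\cap\ker\ell)\;:\;M\in\mathcal M,\ V\in\mathcal F_l,\ \ell\in\mathcal H_l\}.
\]
Each choice of signs for $\mathcal H_l$ defines a closed cone. By (H1) we can assign to it a member of $\mathcal S$ which satisfies \eqref{e:half} at all its nonzero points.

\emph{The protocol.} Divide the period into $m$ slots of length $h$. Each slot starts with the probe. Without perturbations, the state at the start of the slot equals $\Lambda_iY_i$ for fixed matrices $\Lambda_i$, because $U_i=0$. In slot $l$, node $i$ evaluates at $Y_i$ the signs of rational approximations of the forms $\ell\circ\Lambda_i$, $\ell\in\mathcal H_l$. It then follows its part of the schedule assigned to these signs. This is a protocol with $c_i\le r_i+\eps$.

We claim that for some $\zeta>0$ the following holds. If the approximations are accurate to $\zeta$, $|x(0)|=1$ and $|w|+|v|\le\zeta$, then $|x(T)|\le\frac12e^{-\lambda T}$.

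Otherwise take counterexamples with $\zeta\to0$. Along a subsequence, $x(0)$ converges and all sign decisions are constant. In the limit we obtain states $x_{l+1}=M_lx_l$ with $M_l\in\mathcal M$, $|x_1|=1$ and $|x_{m+1}|\ge\frac12e^{-\lambda T}$. In particular all $x_l$ are nonzero. Moreover, $x_l$ lies in the closed cone chosen by each node in slot $l$.

Call slot $l$ a \emph{tie} if $\ell(x_l)=0$ for some $\ell\in\mathcal H_l$. In any other slot all nodes choose the same cone, so \eqref{e:half} holds. Put $V_1=\R^n$. At a tie let $V_{l+1}=M_l(V_l\cap\ker\ell)$, and otherwise let $V_{l+1}=M_lV_l$. Then $0\ne x_l\in V_l\in\mathcal F_l$ for all $l$. By (H2) each tie lowers the dimension, so there are fewer than $n$ ties. Hence
\[
|x_{m+1}|\le D^n2^{-m}e^{-\lambda T}<\tfrac12e^{-\lambda T},
\]
a contradiction. This proves the claim.

Fix such approximations. The decisions are unchanged by positive scaling, so the claim gives \eqref{e:contr} when $\sup(|w|+|v|)<\zeta|x(0)|$. Otherwise \eqref{e:contr} follows from \eqref{e:gron}.\qed

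\begin{thebibliography}{99}
\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore. Time-varying feedback laws for decentralized control. \emph{IEEE Trans. Automat. Control}, 26:1133--1139, 1981.
\bibitem{ako} L.~Arnold, W.~Kliemann, and E.~Oeljeklaus. Lyapunov exponents of linear stochastic systems. In \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186. Springer, 1986.
\bibitem{data} C.~De Persis, R.~Postoyan, and P.~Tesi. Event-triggered control from data. arXiv:2208.11634.
\bibitem{dsw} C.~De Persis, R.~Sailer, and F.~Wirth. On a small-gain approach to distributed event-triggered control. arXiv:1010.6148.
\bibitem{dolk} V.~S. Dolk, D.~P. Borgers, and W.~P.~M.~H. Heemels. Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{fu} M.~Fu and B.~R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control}, 31, 1986.
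\bibitem{gleizer} G.~de~A. Gleizer, K.~Madnani, and M.~Mazo Jr. Self-triggered control for near-maximal average inter-sample time. arXiv:2105.03110.
\bibitem{ilchmann} A.~Ilchmann, Z.~Ke, and H.~Logemann. Indirect sampled-data control with sampling period adaptation. \emph{Internat. J. Control}, 84:424--431, 2011.
\bibitem{lin} C.-T. Lin. Structural controllability. \emph{IEEE Trans. Automat. Control}, 19, 1974.
\bibitem{liujiang} T.~Liu and Z.-P. Jiang. A small-gain approach to robust event-triggered control of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 60, 2015.
\bibitem{luby} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.}, 47, 1993.
\bibitem{martensson} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6, 1985.
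\bibitem{mazocao} M.~Mazo Jr. and M.~Cao. Asynchronous decentralized event-triggered control. arXiv:1206.6648.
\bibitem{mazotabuada} M.~Mazo Jr. and P.~Tabuada. Decentralized event-triggered control over wireless sensor/actuator networks. arXiv:1004.0477.
\bibitem{schaa} J.~Schaa and T.~Berger. Event-triggered funnel control for output reference tracking of unknown nonlinear systems. arXiv:2610.22153.
\bibitem{seyboth} G.~S. Seyboth, D.~V. Dimarogonas, and K.~H. Johansson. Event-based broadcasting for multi-agent average consensus. \emph{Automatica}, 49, 2013.
\bibitem{sunge} Z.~Sun and S.~S. Ge. \emph{Switched Linear Systems: Control and Design}. Springer, 2005.
\bibitem{tabuada} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{tallapragada} P.~Tallapragada and N.~Chopra. Decentralized event-triggering for control of nonlinear systems. arXiv:1302.4019.
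\bibitem{wang} X.~Wang and M.~D. Lemmon. Event-triggering in distributed networked control systems. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{wirth} F.~Wirth. Dynamics of time-varying discrete-time linear systems: spectral theory and the projected system. \emph{SIAM J. Control Optim.}, 36, 1998.
\end{thebibliography}
\end{document}
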